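# An Approximation Scheme for Box-Constrained Linear Complementarity Problems with I.I.D. Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior point algorithms for general Linear Complementarity Problems (LCPs) stop when a Newton system reveals that the matrix is not sufficient. We show that on random problems the degenerate directions can instead be used to reach an approximate solution. Let $M=\alpha I-W$, where $W$ has i.i.d. centered sub-Gaussian entries of variance $1/n$. For every fixed $\alpha\ge0$ and $\varepsilon>0$, and every right-hand side independent of $W$, a randomized algorithm solves the box-constrained LCP to accuracy $\varepsilon$ in each coordinate, with probability tending to one. It uses $O(n^2\log n)$ operations; the constant depends on $\alpha$ and $\varepsilon$ and is not estimated. Thus neither monotonicity nor sufficiency is needed in this model. We also obtain $\varepsilon$-well-supported Nash equilibria of Gaussian two-action polymatrix games, and an approximate EP-type theorem for the LCP of random Lotka–Volterra systems. The role of the central path is taken by a curve shortening flow run backwards in time.

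*Key words:* linear complementarity problem, sufficient matrix, random matrix, singular Newton system, message passing, curve shortening flow.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *Linear Complementarity Problem* (LCP) asks for $x,s\in\mathbb R^n$ with
$$-Mx+s=q,\qquad xs=0,\qquad x,s\ge0. \tag{1}$$
For fixed bounds $-1\le l<u\le1$, its *box-constrained* form asks for $x\in[l,u]^n$ with
$$(Mx+q)_i\le0\ \text{ if }x_i>l,\qquad (Mx+q)_i\ge0\ \text{ if }x_i<u. \tag{2}$$
After a translation, (2) is problem (1) for the matrix $\begin{pmatrix}M&I\\-I&0\end{pmatrix}$. This is the embedding of Kojima et al. [13], which is used to initialize *Interior Point Methods* (IPMs). Problem (2) always has a solution. Finding one to a small constant accuracy is nevertheless PPAD-hard, even for matrices of bounded norm, because (2) contains the two-action polymatrix games of degree three [20].

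Illés, Nagy and Terlaky [10] adapted affine scaling and predictor-corrector IPMs to arbitrary matrices. Their algorithms work in the existentially polytime (EP) sense: they return a solution, or a certificate that $M$ is not a $\mathcal P_*(\tilde\kappa)$-matrix for a prescribed $\tilde\kappa$. For sufficient matrices, the dependence on the handicap $\kappa$ was recently improved by E.-Nagy and Végh [7] and by Ma, Végh and Vladu [15]. For general matrices, Ye [27] approximates a stationary point of the complementarity gap, which need not be a solution. None of these results guarantees a solution once the matrix fails to be sufficient.

We study this remaining case in the basic random model $M=\alpha I-W$, where $W$ has i.i.d. centered entries of variance $1/n$. For $\alpha>\sqrt2$ the problem is monotone with high probability. This is the range in which the LCP of a random Lotka–Volterra system is analyzed in [4, 9]. For Gaussian entries and $\alpha<1$, the matrix has a negative real eigenvalue with high probability [18], so it is not sufficient. For strong interactions, that is, for small $\alpha$, the physics literature predicts chaotic dynamics and exponentially many unstable equilibria in models of this kind [3, 19, 25]. It is natural to expect computational hardness there.

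We prove that, at any fixed accuracy, there is no hard range. For sub-Gaussian entries, every fixed $\alpha\ge0$ and $\varepsilon>0$, and every $q$ independent of $W$, problem (2) can be solved to accuracy $\varepsilon$ in $O(n^2\log n)$ operations with high probability (Theorem 16). The case $\alpha=0$ gives approximate equilibria of Gaussian two-action polymatrix games with $n$ players (Corollary 17); random games with two players were treated in [1] by enumerating small supports. For the Lotka–Volterra problem of form (1), with any $\alpha>0$, we find an approximate solution or a violation of uniform strict copositivity (Theorem 18).

A singular Newton system terminates the algorithms of [10]. Its kernel vectors, however, preserve the linear equations and do not increase any complementarity product. Our algorithm moves randomly along approximate kernel vectors. The main task is to find a family of smoothed problems that such a motion follows exactly, and to show that the kernel cannot disappear on the way.

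Several ingredients are borrowed. Algorithms with orthogonal increments were introduced for spin glasses by Subag [23] and Montanari [16], and related to stochastic control in [5]. The two-phase structure, with a first phase in the manner of Bolthausen [2], appears in [6, 21]. Closest in spirit is the work of Montanari and Subag [17] on random equations over the sphere. The link between martingales and curvature flows is due to Soner and Touzi [22], among others; see also [12]. To our knowledge, the flow (4) as a replacement for the central path, its consistency condition, and the resulting guarantee for all $\alpha\ge0$ are new.

Section 2 describes the model and the singular Newton step, and Section 3 quotes two results on random matrices. Section 4 constructs and analyzes the algorithm. Section 5 contains the complexity theorems. The facts that we need about parabolic equations are collected in the Appendix.

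**Notation:**
Products and quotients of vectors, and scalar functions of vectors, are taken coordinatewise. The all-ones vector is $e$, and $y_\pm=\max(\pm y,0)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_n=\|v\|/\sqrt n$. For a scalar random variable, $\|X\|=(\mathbb EX^2)^{1/2}$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

An *operation* is a real arithmetic operation, a comparison, a Gaussian sample, or an evaluation of one of finitely many fixed functions of one variable. These functions, and finitely many constants, are built into the algorithm. They depend on the fixed parameters of each theorem, but not on $n$, $W$ or the right-hand side.

## 2. The random model and the Newton step

**Definition 1** A matrix $W\in\mathbb R^{n\times n}$ is a *standard random matrix* if the variables $\sqrt n\,W_{ij}$ are independent and have a fixed common sub-Gaussian law with mean $0$ and variance $1$.

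From now on $W$ is a standard random matrix, and constants may depend on the law of its entries.

**Definition 2** An *$\varepsilon$-solution* of (1) is a pair $x,s\ge0$ with $s=Mx+q$ such that $s_i\le\varepsilon$ whenever $x_i>0$. An *$\varepsilon$-solution* of (2) is a point $x\in[l,u]^n$ such that $(Mx+q)_i\le\varepsilon$ whenever $x_i>l$, and $(Mx+q)_i\ge-\varepsilon$ whenever $x_i<u$.

For $f:\mathbb R\to\mathbb R$ and $b\in\mathbb R^n$ consider the equation
$$\operatorname{res}_f(y):=b+Wf(y)-y=0. \tag{3}$$

**Lemma 3** *Let $M=\alpha I-W$ with $\alpha>0$, let $b=-q$, and let $f_0(y)$ be the projection of $y/\alpha$ onto $[l,u]$. If $\|\operatorname{res}_{f_0}(y)\|_\infty\le\varepsilon$, then $x=f_0(y)$ is an $\varepsilon$-solution of (2).*

**Proof:** We have $Mx+q=\alpha x-y-\operatorname{res}_{f_0}(y)$. Moreover, $\alpha x_i\le y_i$ if $x_i>l$, and $\alpha x_i\ge y_i$ if $x_i<u$. ∎

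Central paths also have the form (3). If $f(y)=(y+\sqrt{y^2+4\alpha\mu})/(2\alpha)$ and $b=-q$, then $x=f(y)$ and $s=\alpha x-y$ satisfy $xs=\mu e$, and (3) says that $s=Mx+q$. With $p=f'(y)$, the Newton system is singular exactly when
$$\Delta x=p\,\Delta y,\qquad \Delta y=W\Delta x$$
has a nonzero solution. Then $\Delta x\,(M\Delta x)=-p(1-\alpha p)\Delta y^2\le0$, so $\Delta x$ certifies that $M$ is not sufficient.

A step in this direction moves each point $(y_i,x_i)$ along a tangent of the graph of $f$. To second order, the point lands on a curve with a sharper corner. Many such steps can therefore undo a smoothing of the corner, provided that the smoothing matches the speeds of the individual coordinates. Section 4.1 constructs such a smoothing.

## 3. Previous results

**Lemma 4** *W.h.p. $\|W\|\le3$. For every $\zeta>0$ there is a $\vartheta>0$ such that w.h.p. all submatrices of $W$ with at most $\vartheta n$ rows and at most $\vartheta n$ columns have norm at most $\zeta$.*

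The first statement follows from [28]. The second follows from [24, Theorem 4.4.5] and a union bound, which give the estimate $C\sqrt{\vartheta\log(3/\vartheta)}$.

The next result describes algorithms that use a bounded number of products with $W$ and $W^T$. A *program* starts from finitely many independent standard Gaussian vectors, independent of $W$, and creates a fixed finite list of further vectors. Each new vector is $Wv$ or $W^Tv$ for an earlier vector $v$, or a coordinatewise function of earlier vectors. These functions must be smooth, with derivatives of every order growing at most polynomially.

To every vector $v$ of a program we assign a scalar random variable $[v]$. The initial vectors receive independent standard normal variables, and coordinatewise functions are applied to the assigned variables. For products we set
$$[Wv]=G(v)+\sum_{w}\mathbb E\Big(\frac{\partial[v]}{\partial H(w)}\Big)[w],\qquad [W^Tw]=H(w)+\sum_{v}\mathbb E\Big(\frac{\partial[w]}{\partial G(v)}\Big)[v].$$
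The sums run over the earlier products $W^Tw$ and $Wv$, respectively. The families $G(\cdot)$ and $H(\cdot)$ are centered Gaussian, independent of each other and of the initial variables, with
$$\mathbb E\,G(v)G(v')=\mathbb E\,[v][v'],\qquad \mathbb E\,H(w)H(w')=\mathbb E\,[w][w'].$$
In the derivatives, each assigned variable is regarded as an explicit function of these Gaussian variables.

**Theorem 5** (Master Theorem; Yang [26] for Gaussian entries, Golikov and Yang [8] in general) *For every vector $v$ of a program, $e^Tv/n\to\mathbb E[v]$ in probability. In particular, $\|v\|_n\to\|[v]\|$ in probability.*

## 4. Following a path of singular Newton systems

In Sections 4.1 and 4.2, $f:\mathbb R\to\mathbb R$ is a smooth function whose derivatives of all positive orders are bounded, and $\sigma=\sup|f'|$.

### 4.1. The smoothing flow

Fix $0<T_0\le T_1$. For $T\in[T_0,T_1]$ and $r:[0,1]\to[0,1]$, consider
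$$\varphi_t+\frac T2\,\frac{\varphi_{yy}}{1+r(t)\varphi_y^2}=0\quad\text{on }[0,1]\times\mathbb R,\qquad \varphi(1,\cdot)=f. \tag{4}$$
As $t$ decreases, this is the heat equation if $r=0$. If $r$ is a positive constant, it is the curve shortening flow of the graph of $\sqrt r\,\varphi$. The following lemma is proved in the Appendix.

**Lemma 6** *There are $\gamma\in(0,1)$ and $C_0$, depending only on $f,T_0,T_1$, with the following property. For $\Lambda>0$, let $\mathcal R_\Lambda$ be the set of functions $r:[0,1]\to[0,1]$ with $|r(t)-r(t')|\le\Lambda|t-t'|^{\gamma/2}$. For $(T,r)\in[T_0,T_1]\times\mathcal R_\Lambda$, problem (4) has a unique solution for which $\varphi-f$ and all $\partial_y^j\varphi$, $j\ge1$, are bounded and continuous. Furthermore,*

(a) *$|\varphi_y|\le\sigma$ and $|\varphi_y(t,y)-\varphi_y(t',y')|\le C_0(|y-y'|^\gamma+|t-t'|^{\gamma/2})$;*

(b) *for fixed $\Lambda$, the functions $\varphi_{yy}$ are uniformly bounded, and $(T,r)\mapsto\varphi_y$ is continuous in the supremum norms.*

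It is important that $C_0$ does not depend on $\Lambda$.

Let $B$ be a bounded random variable and $V_t$ an independent Brownian motion. A typical coordinate of our iterates will be described by
$$dY_t=\sqrt{\frac{T}{1+r(t)P_t^2}}\;dV_t,\qquad Y_0=B,\qquad P_t=\varphi_y(t,Y_t),\qquad X_t=\varphi(t,Y_t). \tag{5}$$
The diffusion coefficient is Lipschitz in $Y_t$ and at most $\sqrt T$. Hence (5) has a unique strong solution, and
$$\mathbb E(Y_1-B)=0,\qquad \mathbb E(Y_t-Y_{t'})^2\le T|t-t'|,\qquad \mathbb E(Y_1-B)^4\le3T^2. \tag{6}$$
By Itô's formula and (4), $dX_t=P_t\,dY_t$. Thus $X_t$ is a martingale with $X_1=f(Y_1)$, and
$$\frac d{dt}\,\mathbb EX_t^2=T\,\mathbb E\frac{P_t^2}{1+r(t)P_t^2}. \tag{7}$$

The random matrix will dictate the value of $r$. For a random variable $P$ with $|P|\le\sigma$, put
$$\rho(P)=\min\Big\{\rho\ge0:\ \mathbb E\frac{P^2}{1+\rho P^2}\le1\Big\}\in[0,1].$$

**Lemma 7** *If $|P|,|\tilde P|\le\sigma$, then $|\rho(P)-\rho(\tilde P)|\le2\sigma\,\mathbb E|P-\tilde P|$.*

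**Proof:** Let $F(\rho)=\mathbb E\,P^2/(1+\rho P^2)$, and define $\tilde F$ likewise. Then $|F-\tilde F|\le2\sigma\mathbb E|P-\tilde P|$, and $F'\le-F^2$ by Jensen's inequality. Suppose that $\rho=\rho(P)>\tilde\rho=\rho(\tilde P)$. Then $F(\rho)=1$, so $F'\le-1$ on $[\tilde\rho,\rho]$. Hence $\rho-\tilde\rho\le F(\tilde\rho)-1\le F(\tilde\rho)-\tilde F(\tilde\rho)$. ∎

**Definition 8** The triple $(T,B,r)$ is *consistent* if
$$r(t)=\rho(P_t)\ \text{ for all }t\in[0,1],\qquad\text{and}\qquad \mathbb Ef(Y_1)^2=T.$$

**Lemma 9** *Let $T(\lambda)\in[T_0,T_1]$ and $B(\lambda)$ depend continuously on $\lambda\in[\lambda_0,\lambda_1]$, the latter in $L^2$. Put $D(\lambda,r)=\mathbb Ef(Y_1)^2-T(\lambda)$. If $D(\lambda_0,r)\ge0\ge D(\lambda_1,r)$ for all $r$, then $(T(\lambda),B(\lambda),r)$ is consistent for some $\lambda$ and $r$.*

**Proof:** Take $\Lambda>2\sigma C_0(1+T_1^{\gamma/2})$. The set $[\lambda_0,\lambda_1]\times\mathcal R_\Lambda$ is convex and compact in the supremum norm. Map $(\lambda,r)$ to $(\lambda^+,r^+)$, where $r^+(t)=\rho(P_t)$ and $\lambda^+$ is the projection of $\lambda+D(\lambda,r)$ onto $[\lambda_0,\lambda_1]$. By Lemma 7, Lemma 6(a) and (6),
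$$|r^+(t)-r^+(t')|\le2\sigma C_0\big(\mathbb E|Y_t-Y_{t'}|^\gamma+|t-t'|^{\gamma/2}\big)\le\Lambda|t-t'|^{\gamma/2},$$
so the set is mapped into itself.

By Lemma 6(b), the diffusion coefficients in (5) are uniformly Lipschitz in $y$ and depend continuously on $(\lambda,r)$ in the supremum norm. Gronwall's inequality shows that $Y_t$, and hence $P_t$, depends continuously on $(\lambda,r)$ in $L^2$, uniformly in $t$. Thus the map is continuous, and Schauder's theorem gives a fixed point. There $D=0$: in the interior of the interval this is immediate, and at an endpoint it follows from the sign conditions. ∎

For a diagonal matrix $\operatorname{diag}(p)$ independent of $W$, the spectrum of $W\operatorname{diag}(p)$ is expected to reach the point $1$ when $\|p\|_n\ge1$. The next lemma shows that, once this condition holds along the flow, it continues to hold.

**Lemma 10** *Let $(T,B,r)$ be consistent and $\chi(t)=\mathbb EP_t^2$. Let $t_0$ be the first time at which $\chi\ge1$, and put $t_0=1$ if there is none. Then*

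(a) *if $t_0<1$, then $\mathbb E\,P_t^2/(1+r(t)P_t^2)=1$ for all $t\in[t_0,1]$;*

(b) *$Y_{t_0}=B+\sqrt T\,V_{t_0}$ and $\mathbb EX_{t_0}^2=Tt_0$;*

(c) *if $t_0>0$, then $\chi(t_0)\le1$ and $\mathbb EX_0^2>0$.*

**Proof:** The function $\chi$ is continuous. On an interval where $\chi<1$ we have $r=0$. There $\varphi_y$ solves the backward heat equation, so $P_t$ is a bounded martingale and $\chi$ is nondecreasing. Consequently $\chi$ cannot pass from the value $1$ to a smaller value. If $t_0<1$, it follows that $\chi\ge1$ on $[t_0,1]$, and the definition of $\rho$ gives (a).

Since $r=0$ on $[0,t_0)$, the first part of (b) holds. By (7) and (a), $\mathbb EX_1^2-\mathbb EX_{t_0}^2=T(1-t_0)$. Together with $\mathbb EX_1^2=T$, this proves the second part.

If $t_0>0$, then $\chi(t_0)\le1$ by continuity. Also, $Tt_0=\mathbb EX_0^2+T\int_0^{t_0}\chi\,dt<\mathbb EX_0^2+Tt_0$. ∎

### 4.2. The algorithm

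Fix a consistent triple with $B=\psi(Z)$. Here $Z$ is standard normal, and $\psi$ is smooth and bounded with bounded derivatives. If $t_0<1$, choose an integer $K$ and put
$$t_k=t_0+k\,\frac{1-t_0}K,\qquad r_k=r(t_k),\qquad \delta=\frac{T(1-t_0)}K.$$
The Euler scheme for (5) starts from $(\hat X_0,\hat Y_0)=(X_{t_0},Y_{t_0})$ and reads
$$\hat P_k=\varphi_y(t_k,\hat Y_k),\qquad \hat Y_{k+1}=\hat Y_k+\frac{\sqrt\delta\,N_k}{\sqrt{1+r_k\hat P_k^2}},\qquad \hat X_{k+1}=\hat X_k+\hat P_k(\hat Y_{k+1}-\hat Y_k), \tag{8}$$
where $\sqrt\delta N_k=\sqrt T(V_{t_{k+1}}-V_{t_k})$. The coefficients are bounded, Lipschitz in $y$ and Hölder continuous in $t$. Therefore the scheme converges to $(X_{t_k},Y_{t_k})$ in $L^2$, uniformly in $k$, as $K\to\infty$; see [11, Section 10.2].

Define the constants
$$\nu_k=\Big(\mathbb E\frac{\hat P_k^2}{1+r_k\hat P_k^2}\Big)^{1/2},\qquad \beta_0=0,\qquad \beta_k=\frac{\sqrt{r_k}\,\nu_k^2}{\nu_{k-1}}\quad(k\ge1).$$
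By Lemma 10(a) and the uniform continuity of $\sqrt r$,
$$\max_k|\nu_k-1|\to0,\qquad \max_{k\ge1}|\beta_k-\sqrt{r_{k-1}}|\to0\qquad(K\to\infty). \tag{9}$$
We take $K$ large enough that all $\nu_k$ are positive.

---

**Algorithm 1 – Singular path algorithm**

**Input:**

- the matrix $W$ and integers $L,K$;
- independent standard Gaussian vectors $g,g',z_0,h_0$.

**begin**

*Regular phase*

1. $b:=\psi(g)$, $\ y^0:=b+\sqrt{Tt_0}\,g'$;
2. **for** $j=0,\dots,L$ **do** $\ x^j:=\varphi(t_0,y^j)$, $\ y^{j+1}:=b+Wx^j$; &emsp; % see Lemma 11
3. $x_0:=x^L$, $\ y_0:=y^L$; **if** $t_0=1$ **then return** $y_0$;

*Singular phase*

4. $\omega_{-1}:=0$, $\ \Delta x_{-1}:=0$;
5. **for** $k=0,\dots,K-1$ **do** &emsp; % see Lemma 12
$$\begin{aligned}
&p_k:=\varphi_y(t_k,y_k),\qquad \Delta y_k:=\frac{z_k+\sqrt{r_k}\,p_kh_k}{1+r_kp_k^2},\qquad \Delta x_k:=p_k\,\Delta y_k,\\
&\omega_k:=\frac{p_k(h_k-\sqrt{r_k}\,p_kz_k)}{1+r_kp_k^2},\\
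&x_{k+1}:=x_k+\sqrt\delta\,\Delta x_k,\qquad y_{k+1}:=y_k+\sqrt\delta\,\Delta y_k,\\
&z_{k+1}:=(W\Delta x_k-\beta_k\omega_{k-1})/\nu_k,\qquad h_{k+1}:=(W^T\omega_k+\beta_k\Delta x_{k-1})/\nu_k;
\end{aligned}$$
6. **return** $y_K$;

**end.**

---

By Lemma 6, Algorithm 1 is a program in the sense of Section 3.

**Lemma 11** *For every $L$, the pair $([x_0],[y_0])$ has the law of $(X_{t_0},Y_{t_0})$. Moreover, $\|[b+Wx_0-y_0]\|\to0$ as $L\to\infty$.*

**Proof:** Put $v=Tt_0$. The regular phase does not use $W^T$. Therefore $[y^j]=[b]+G_j$, where $G_0=\sqrt v\,[g']$ and $G_{j+1}=G(x^j)$ are jointly Gaussian and independent of $[b]$. By Lemma 10(b) and induction, each $G_j$ has variance $v$. This proves the first statement, and also the second if $v=0$.

Let $v>0$, and let $c_j$ be the correlation of $G_j$ and $G_{j+1}$. Then $c_0=0$ and $c_{j+1}=Q(c_j)$, where
$$Q(c)=\frac1v\,\mathbb E\,\varphi(t_0,B+\sqrt v\,Z_1)\,\varphi(t_0,B+\sqrt v\,Z_2)$$
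and $Z_1,Z_2$ are standard normal variables of correlation $c$, independent of $B$. Expansion in Hermite polynomials, conditionally on $B$, gives $Q(c)=\sum_ia_ic^i$ with $a_i\ge0$. Since $\mathbb E(X_{t_0}\mid B)=X_0$, Lemma 10 yields
$$Q(1)=1,\qquad Q'(1)=\chi(t_0)\le1,\qquad a_0=\mathbb EX_0^2/v>0.$$
By convexity, $Q(c)\ge c$ on $[0,1]$. Equality at a point $c<1$ would force $Q$ to be the identity on $[c,1]$, contradicting $a_0>0$. Thus $c_j\to1$. Finally,
$$\|[b+Wx_0-y_0]\|^2=\|G_{L+1}-G_L\|^2=2v(1-c_L).\qquad∎$$

Let $\mathcal F_k$ be the $\sigma$-field generated by the variables of the regular phase and by $[z_j],[h_j]$ for $j<k$.

**Lemma 12** *The variables $[z_k]$ and $[h_k]$ are standard normal, independent of each other and of $\mathcal F_k$. The sequence $([x_k],[y_k])$ has the law of the scheme (8). The variables $[\omega_k]$ are orthogonal, and $\|[\omega_k]\|=\nu_k$.*

**Proof:** We prove the first statement by induction, together with the formulas
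$$[z_k]=G(\Delta x_{k-1})/\nu_{k-1},\qquad [h_k]=H(\omega_{k-1})/\nu_{k-1}\qquad(k\ge1). \tag{10}$$
For $k=0$ it holds by the choice of the input. Assume it up to index $k$, and write $P=[p_k]$. Since $P$ is $\mathcal F_k$-measurable, the variable
$$\frac{[z_k]+\sqrt{r_k}\,P[h_k]}{\sqrt{1+r_kP^2}}$$
is standard normal and independent of $\mathcal F_k$. It plays the role of $N_k$, so the iterates follow (8) up to index $k+1$. A direct calculation gives
$$\mathbb E[\Delta x_k]^2=\mathbb E[\omega_k]^2=\mathbb E\frac{P^2}{1+r_kP^2}=\nu_k^2.$$

Both $[\Delta x_k]$ and $[\omega_k]$ are linear forms in $[z_k],[h_k]$ with $\mathcal F_k$-measurable coefficients. They are therefore orthogonal to every $\mathcal F_k$-measurable variable. In particular, they are orthogonal to all $[x^j]$, and to $[\Delta x_j]$ and $[\omega_j]$ for $j<k$. Their derivatives with respect to the Gaussian variables generating $\mathcal F_k$ are again such linear forms, and so have mean zero. The two remaining derivatives that we need are
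$$\mathbb E\frac{\partial[\Delta x_k]}{\partial[h_k]}=\sqrt{r_k}\,\nu_k^2,\qquad \mathbb E\frac{\partial[\omega_k]}{\partial[z_k]}=-\sqrt{r_k}\,\nu_k^2.$$
Using (10), the rules of Section 3 now give
$$[W\Delta x_k]=G(\Delta x_k)+\beta_k[\omega_{k-1}],\qquad [W^T\omega_k]=H(\omega_k)-\beta_k[\Delta x_{k-1}].$$
For $k=0$ there is no correction term, because $z_0$ and $h_0$ are initial vectors. This proves (10) for $k+1$.

By the orthogonality just shown, $G(\Delta x_k)$ and $H(\omega_k)$ are uncorrelated with all earlier Gaussian variables, hence independent of them. They are independent of each other and have variance $\nu_k^2$. This completes the induction. ∎

**Theorem 13** *Let $(T,\psi(Z),r)$ be consistent and $\eta>0$. There are $L$ and $K$, independent of $n$, such that w.h.p. the output $y$ of Algorithm 1 satisfies*
$$\|\operatorname{res}_f(y)\|_n\le\eta,\qquad \big|\|f(y)\|_n-\sqrt T\big|\le\eta,\qquad \big|e^Tf(y)/n-\mathbb Ef(Y_1)\big|\le\eta.$$

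**Proof:** If $t_0=1$, apply Lemma 11 and Theorem 5. Let $t_0<1$. The definitions give
$$\Delta y_k=z_k+\sqrt{r_k}\,\omega_k,\qquad W\Delta x_k=\nu_kz_{k+1}+\beta_k\omega_{k-1}.$$
Summing over $k$, we obtain the identity
$$\begin{aligned}
b+Wx_K-y_K={}&(b+Wx_0-y_0)+\sqrt\delta\,\big(\nu_{K-1}z_K-z_0-\sqrt{r_{K-1}}\,\omega_{K-1}\big)\\
&+\sqrt\delta\sum_{k=1}^{K-1}(\nu_{k-1}-1)z_k+\sqrt\delta\sum_{k=1}^{K-1}(\beta_k-\sqrt{r_{k-1}})\,\omega_{k-1}.
\end{aligned} \tag{11}$$
Pass to the assigned variables and take $L^2$ norms. The first term on the right tends to zero as $L\to\infty$. The second is $O(\sqrt\delta)$. By Lemma 12 each sum has orthogonal terms, so both sums tend to zero as $K\to\infty$, by (9) and $K\delta\le T$. The estimates of these last three terms do not depend on $L$.

The pair $([x_K],[y_K])$ has the law of $(\hat X_K,\hat Y_K)$, which converges in $L^2$ to $(f(Y_1),Y_1)$. Hence, as $K\to\infty$,
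$$\|[x_K-f(y_K)]\|\to0,\qquad \|[f(y_K)]\|\to\sqrt T,\qquad \mathbb E[f(y_K)]\to\mathbb Ef(Y_1).$$
When $\|W\|\le3$, we have
$$\|\operatorname{res}_f(y_K)\|_n\le\|b+Wx_K-y_K\|_n+3\|x_K-f(y_K)\|_n.$$
Fix $L$ and $K$ large and apply Theorem 5. ∎

The telescoping in (11) also applies to any window of $j$ consecutive steps with $1\ll j\ll K$. Over such a window $p_k$ hardly changes, and $\sum\Delta x_k$ has size about $\sqrt j$, while $\sum(W\Delta x_k-\Delta y_k)$ stays bounded. In this sense the algorithm moves along approximate solutions of the singular Newton system of Section 2.

### 4.3. The corrector

Theorem 13 controls the residual in the mean square. The few large coordinates can be removed by soft thresholding, as in sparse recovery. Smoothness is not needed here.

**Lemma 14** *Let $f_0$ be $\sigma$-Lipschitz, $\sigma>0$, and let $\varepsilon>0$. There is an $\eta_0>0$ such that w.h.p. the following holds for all $b$ and $y$. If $\eta:=\|\operatorname{res}_{f_0}(y)\|_n\le\eta_0$, then $O(\log n)$ products with $W$ yield a vector $y^*$ with*
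$$\|\operatorname{res}_{f_0}(y^*)\|_\infty\le\varepsilon,\qquad \|y^*-y\|_n\le2\eta.$$

**Proof:** Take $\vartheta$ from Lemma 4 for $\zeta=1/(2\sigma)$, and choose $\eta_0\le1$ with $(2(1+6\sigma)\eta_0/\varepsilon)^2\le\vartheta/2$. Let $S(v)=\operatorname{sign}(v)(|v|-\varepsilon/2)_+$. Starting from $d_0=0$, compute
$$v_j=b+Wf_0(y+d_j)-y,\qquad d_{j+1}=S(v_j).$$
We claim that $d_{j+1}$ has at most $\vartheta n/2$ nonzero coordinates and that $\|d_{j+1}-d_j\|_n\le2^{-j}\eta$.

Suppose this holds for all smaller indices. Then $\|d_j\|_n\le2\eta$, so $\|v_j\|_n\le(1+6\sigma)\eta$. The choice of $\eta_0$ gives the bound on the support of $d_{j+1}$. For $j=0$ we have $\|d_1\|_n\le\eta$. For $j\ge1$, both $d_{j+1}-d_j$ and $f_0(y+d_j)-f_0(y+d_{j-1})$ have at most $\vartheta n$ nonzero coordinates. As $S$ is $1$-Lipschitz, Lemma 4 gives
$$\|d_{j+1}-d_j\|_n\le\zeta\sigma\|d_j-d_{j-1}\|_n=\tfrac12\|d_j-d_{j-1}\|_n.$$
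This proves the claim.

Now $\operatorname{res}_{f_0}(y+d_j)=(v_j-S(v_j))+(d_{j+1}-d_j)$ has maximum norm at most $\varepsilon/2+2^{-j}\sqrt n$. Take $y^*=y+d_j$ for the first $j$ with $2^{-j}\sqrt n\le\varepsilon/2$. ∎

## 5. Complexity results

**Theorem 15** *Fix a bounded Lipschitz function $f_0:\mathbb R\to\mathbb R$ and numbers $R,\varepsilon>0$. Let $W$ be a standard random matrix. There is a randomized algorithm using $O(n^2\log n)$ operations which, for every deterministic $b\in[-R,R]^n$, w.h.p. finds $y$ with*
$$\|b+Wf_0(y)-y\|_\infty\le\varepsilon.$$
*The probability tends to one uniformly in $b$.*

**Proof:** Let $\eta=\eta_0/6$, with $\eta_0$ from Lemma 14. Let $f$ be a mollification of $f_0$ with $|f-f_0|\le\eta$, and put $\sigma=\sup|f'|$.

First consider $b=\psi(g)$ and $B=\psi(Z)$, as in Section 4.2. If $\|f(B)\|=0$, then $y=b$ solves (3) almost surely. Otherwise put
$$T_0=\frac{\|f(B)\|^2}{(1+\sigma)^2},\qquad T_1=\sup f^2,\qquad T(\lambda)=\lambda\in[T_0,T_1].$$
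For $T=T_0$, (6) gives $\|f(Y_1)\|\ge\|f(B)\|-\sigma\sqrt{T_0}=\sqrt{T_0}$. For $T=T_1$, clearly $\mathbb Ef(Y_1)^2\le T_1$. By Lemma 9 and Theorem 13, a bounded number of matrix-vector products gives $\|\operatorname{res}_f(y)\|_n\le\eta$ w.h.p.

Now let $b$ be arbitrary. The probability laws on $[-R,R]$ form a compact space in the quadratic Wasserstein distance, and the laws of admissible variables $\psi(Z)$ are dense in it. Fix a finite list of functions $\psi$ whose laws form an $\eta$-net. Draw $g$, and for each $\psi$ on the list match the coordinates of $b$ and $\psi(g)$ in increasing order. W.h.p., for one of them the resulting permutation matrix $\Pi$ satisfies $\|\Pi b-\psi(g)\|_n\le2\eta$.

Each matrix $\Pi W\Pi^T$ has the law of $W$ and is independent of $g$, since $\Pi$ is independent of $W$. Run the corresponding program on this matrix for every $\psi$ on the list, undo the permutations, and keep the best output. W.h.p. it satisfies
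$$\|\operatorname{res}_{f_0}(y)\|_n\le\eta+2\eta+3\eta=\eta_0.$$
Lemma 14 completes the computation. None of the failure probabilities used depends on $b$. ∎

We can now state the main result.

**Theorem 16** *Fix $\alpha\ge0$, $\varepsilon>0$ and $-1\le l<u\le1$. Let $M=\alpha I-W$, where $W$ is a standard random matrix. There is a randomized algorithm using $O(n^2\log n)$ operations which, for every deterministic $q\in\mathbb R^n$, w.h.p. finds an $\varepsilon$-solution of (2). The probability tends to one uniformly in $q$.*

**Proof:** An $\varepsilon/2$-solution for $\alpha=\varepsilon/2$ is an $\varepsilon$-solution for $\alpha=0$, so assume that $\alpha>0$. Take $f_0$ and $b=-q$ as in Lemma 3. Let $\eta=\min(1,\eta_0/2)$, with $\eta_0$ from Lemma 14, and let $R=\alpha+24/\eta$.

Let $b'$ be the projection of $b$ onto $[-R,R]^n$. Theorem 15 provides $y'$ with $\|b'+Wf_0(y')-y'\|_\infty\le\eta$. In particular, $\|y'-b'\|_n\le4$.

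Put $y=y'+b-b'$. The function $f_0$ is constant on each of $(-\infty,-\alpha]$ and $[\alpha,\infty)$. Hence $f_0(y_i)\ne f_0(y_i')$ is possible only if $|y_i'-b_i'|>R-\alpha$. There are at most $16n/(R-\alpha)^2$ such indices, so $\|f_0(y)-f_0(y')\|_n\le8/(R-\alpha)$. It follows that
$$\|b+Wf_0(y)-y\|_n\le\eta+\frac{24}{R-\alpha}\le\eta_0.$$
Apply Lemmas 14 and 3. ∎

In the *Gaussian two-action polymatrix game*, each of $n$ players chooses an action in $\{-1,1\}$. If players $i\ne j$ choose $a$ and $a'$, then $i$ receives $A_{ij}(a,a')$, and these payments are summed over $j$. All $A_{ij}(a,a')$ are independent $N(0,1/n)$ variables, so payoff differences are typically of order one. A mixed profile is an *$\varepsilon$-well-supported Nash equilibrium* if every action used is within $\varepsilon$ of a best response.

**Corollary 17** *For every fixed $\varepsilon>0$, an $\varepsilon$-well-supported Nash equilibrium of this game can be found w.h.p. in $O(n^2\log n)$ operations.*

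**Proof:** Let $x_j\in[-1,1]$ be the mean action of player $j$. The advantage of action $1$ over action $-1$ for player $i$ is $b_i+\sum_{j\ne i}W_{ij}x_j$, where
$$W_{ij}=\tfrac12\sum_{a,a'}aa'A_{ij}(a,a'),\qquad b_i=\tfrac12\sum_{j\ne i}\sum_{a,a'}aA_{ij}(a,a').$$
The $W_{ij}$ are independent $N(0,1/n)$ variables and are independent of $b$. Add independent $N(0,1/n)$ diagonal entries; w.h.p. they are all at most $\varepsilon/2$ in absolute value. Condition on $b$, and apply Theorem 16 with $\alpha=0$, $q=-b$, $[l,u]=[-1,1]$ and accuracy $\varepsilon/2$. ∎

Finally we return to problem (1), which need not be solvable. The non-invadable equilibria of a random Lotka–Volterra system with mean competition $m$ are the solutions of (1) for
$$M=\alpha I+\frac mn\,ee^T-W,\qquad q=-e; \tag{12}$$
see [4]. Strict copositivity of $M$ is a classical sufficient condition for solvability. In its uniform version, it takes the place of sufficiency in the following EP-type statement.

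**Theorem 18** *Fix $\alpha>0$ and $c,\varepsilon\in(0,1]$, and let $W$ be a standard random matrix. There is a randomized algorithm using $O(n^2\log n)$ operations which w.h.p., for every $m\in\mathbb R$, returns one of the following for the data (12):*

(i) *an $\varepsilon$-solution of (1);*

(ii) *a vector $x\ge0$ with $x^TMx<c\|x\|^2$.*

*There is an $m_0$, depending only on $\alpha$, such that w.h.p. the outcome is (i) for all $m\ge m_0$.*

**Proof:** Let $f_0(y)=y_+/\alpha$, and let $f$ be a mollification with $f_0\le f\le f_0+\eta$, where $\eta\le1/2$ will be small. Put $A=\alpha+4/\alpha$. We use Lemma 9 with $T=1$ and the constant $B(\lambda)=-\lambda$, where $\lambda\in[-A,A]$.

If $B=A$, then $\|f(Y_1)\|\ge\mathbb EY_1/\alpha\ge1$. If $B=-A$, then $(Y_1)_+\le(Y_1-B)^2/A$, and (6) gives $\|f(Y_1)\|\le\eta+\sqrt3/(\alpha A)\le1$. Hence there is a consistent triple $(1,B,r)$ with a constant $B\in[-A,A]$.

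For this triple, $f(Y_1)$ has $L^2$ norm $1$. By (6), its $L^4$ norm is at most $C=1+(A+2)/\alpha$. Hölder's inequality therefore gives $\mathbb Ef(Y_1)\ge C^{-2}$.

Run Algorithm 1 with accuracy $\eta$, so that $\|\operatorname{res}_{f_0}\|_n\le4\eta$ at its output. Then apply Lemma 14 with accuracy $\varepsilon'=c\varepsilon/8$. If $\eta$ is small enough, w.h.p. we obtain $y$ such that $x=f_0(y)$ and $d=Be+Wx-y$ satisfy
$$\|d\|_\infty\le\varepsilon',\qquad \|x\|_n\ge\tfrac34,\qquad e^Tx/n\ge\tfrac12C^{-2}.$$
This computation does not involve $m$. With $\theta=B+m\,e^Tx/n$ we have
$$Mx=y_-+\theta e-d,\qquad x\,y_-=0.$$

If $\theta\ge c/2$, return $x^*=x/(\theta-\varepsilon')$. Then
$$s^*=Mx^*-e=\frac{y_-+\varepsilon'e-d}{\theta-\varepsilon'}\ge0,$$
and $s_i^*\le2\varepsilon'/(\theta-\varepsilon')\le\varepsilon$ whenever $x_i^*>0$. This is outcome (i).

If $\theta<c/2$, then
$$x^TMx\le\tfrac58c\,e^Tx\le\tfrac58c\,n\|x\|_n<c\|x\|^2,$$
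which is outcome (ii). For $m\ge m_0:=2C^2(A+1)$ we have $\theta\ge1$, so the outcome is (i). ∎

These results concern fixed accuracy. The constants of the algorithm come from compactness and fixed point arguments, and we have not bounded their dependence on $\varepsilon$ or the cost of computing them. We leave open whether exact solutions can be found in polynomial time for small $\alpha$. We also leave open whether Theorem 16 holds when $W_{ij}$ and $W_{ji}$ are correlated.

## 6. Appendix

We quote three classical results from [14], in the special cases that we need, and derive Lemma 6 from them. All equations are posed for $(\tau,y)\in[0,1]\times\mathbb R$. The initial data are smooth and bounded, with bounded derivatives. We write $\mathcal H^\gamma$ for the space of bounded functions that are $\gamma$-Hölder in $y$ and $\gamma/2$-Hölder in $\tau$.

**Theorem 19** (From Chapter V, Theorem 8.1 in [14]) *If $a(\tau,p)$ is smooth, has bounded derivatives and lies between positive constants, then $p_\tau=(a(\tau,p)p_y)_y$, $p(0,\cdot)=p_0$, has a classical solution with $p,p_y,p_{yy}$ bounded. It satisfies $|p|\le\sup|p_0|$.*

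**Theorem 20** (De Giorgi–Nash estimate; from Chapter III, Theorem 10.1 in [14]) *Let $p$ be a bounded solution of $p_\tau=(A(\tau,y)p_y)_y$, where $0<a_0\le A\le a_1$. Then $p\in\mathcal H^\gamma$ for some $\gamma\in(0,1)$. The exponent and the bound on the norm depend only on $a_0$, $a_1$, $\sup|p|$ and the Lipschitz constant of $p(0,\cdot)$.*

**Theorem 21** (Schauder estimate; from Chapter IV, Theorem 5.1 in [14]) *If $A,F\in\mathcal H^\gamma$ and $A\ge a_0>0$, then the bounded solution of $v_\tau=Av_{yy}+F$ satisfies $v,v_y,v_{yy}\in\mathcal H^\gamma$. Their norms are bounded in terms of $a_0$, $\gamma$, the norms of $A$ and $F$, and the initial data.*

**Proof of Lemma 6:** We use the reversed time $\tau=1-t$ and put
$$a(\tau,p)=\frac{T}{2(1+r(1-\tau)p^2)}.$$
Suppose first that $r$ is smooth. Modify $a$ for $|p|>\sigma+1$ so that Theorem 19 applies, and let $p$ be the solution with $p_0=f'$. Since $|p|\le\sigma$, the modification is immaterial. Put $A(\tau,y)=a(\tau,p(\tau,y))$ and
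$$\varphi=f+\int_0^\tau Ap_y\,d\tau'.$$
Then $\varphi_y=p$ and $\varphi_\tau=A\varphi_{yy}$, which is (4). As $T_0/(2+2\sigma^2)\le A\le T_1/2$, Theorem 20 gives (a), with $\gamma$ and $C_0$ independent of $r$.

If $r\in\mathcal R_\Lambda$, then (a) bounds $A$ in $\mathcal H^\gamma$ in terms of $\Lambda$. Theorem 21, applied to
$$(\varphi-f)_\tau=A(\varphi-f)_{yy}+Af'',$$
bounds $\varphi-f$ and $\varphi_{yy}$ in $\mathcal H^\gamma$. For $j\ge1$, the function $v=\partial_y^j\varphi$ satisfies $v_\tau=Av_{yy}+F_j$. Here $F_j$ is a polynomial in the $p$-derivatives of $a$ and in $\partial_y^2\varphi,\dots,\partial_y^{j+1}\varphi$. By induction, every $y$-derivative of $\varphi$ is bounded in $\mathcal H^\gamma$, uniformly over smooth $r\in\mathcal R_\Lambda$.

Each $r\in\mathcal R_\Lambda$ is a uniform limit of smooth members of $\mathcal R_\Lambda$. The Arzelà–Ascoli theorem therefore gives a solution with the same bounds for every such $r$.

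Finally, let $\varphi$ and $\tilde\varphi$ be solutions for $(T,r)$ and $(\tilde T,\tilde r)$, and put $\Delta=|T-\tilde T|+\sup|r-\tilde r|$. The bounded function $v=\varphi-\tilde\varphi$ vanishes at $\tau=0$ and satisfies
$$v_\tau=Av_{yy}+\big(a(\tau,\varphi_y)-\tilde a(\tau,\tilde\varphi_y)\big)\tilde\varphi_{yy}=Av_{yy}+A_1v_y+F,$$
where $A_1$ is bounded and $|F|\le C\Delta$. The maximum principle gives $|v|\le C\Delta$, which proves uniqueness. The interpolation inequality $\sup|v_y|^2\le4\sup|v|\sup|v_{yy}|$ then gives the continuity asserted in (b). ∎
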